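# Memory limits of recursive Wiener–Hammerstein system identification

Claude

*Autonomous unpublished manuscript*

**Abstract:** The kernel-like estimate of Mzyk recovers the static characteristic of a Wiener–Hammerstein system recursively, but its error bound decays more slowly than any power of the number $M$ of measurements. We show that this is unavoidable for recursive estimates with small memory. We assume an i.i.d. uniform input, white Gaussian noise, a Lipschitz characteristic, and unknown unit-gain filters with impulse responses bounded by $c_1\lambda^j$. Let $\rho_M=\exp(-\sqrt{2\ln(1/\lambda)\ln M})$. For one-pass estimates with $S$ bits of memory, the minimax error at an interior point is $\min\{\rho_M,(\rho_M/S)^{1/3}\}^{1+o(1)}$, provided that $5\log_2M\le S\le M^{c_0}$ for a constant $c_0>0$. The lower bound holds for all $S\le M$ and allows unlimited computation. After retuning, Mzyk's estimate, which keeps three numbers, is optimal up to logarithmic factors among all estimates with at most $\rho_M^{-2}$ bits.

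**Keywords:** Wiener–Hammerstein system, nonparametric identification, recursive estimate, minimax lower bound, memory–sample trade-off.

## 1. INTRODUCTION

Mzyk [2010], extending Mzyk [2007], estimates the characteristic $\mu(x)$ of a Wiener–Hammerstein system by averaging the outputs observed after the input has stayed near $x$ for some time. The method admits IIR dynamics, non-Gaussian input and non-invertible $\mu$, and it needs only three registers. Its error bound has the form $\exp(-c(\ln M)^{1-w})$ with $w>1/2$, which the author attributes to poor prior knowledge. Related kernel methods appear in Mzyk [2012] and, for FIR blocks, in Mzyk and Wachel [2017]. Hu and Jiang [2013] give a recursive scheme for Gaussian input and an FIR first block. We ask how much any recursive method can gain over the three registers.

The closest lower bounds concern independent observations. Raz [2018] proved that learning parities needs either large memory or very many samples. Garg, et al. [2021] showed that noise increases the memory required, and the optimal dependence on the noise is the subject of arXiv:2612.49123. We claim nothing new about parities. Dagan and Shamir [2018] treat uncorrelated hypotheses whose signal strength is at most a negative power of their number. Quan and Lin [2022] study the memory needed to estimate a whole regression function in one pass.

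Here the target is a single number and the data form one dependent trajectory. The signal is also sparse, so its mean square, rather than its amplitude, must determine the memory threshold. The contribution, under the assumptions of Section 2, is as follows.

- In Section 3 we prove a memory bound for $N$ weak, sparse, nearly uncorrelated hypotheses. It holds for up to $N/S^2$ observations, apart from logarithms. This precision yields the exact constant in the exponent of $\rho_M$.
- In Section 4 we construct Wiener systems whose trajectories split into independent segments of this kind. The resulting lower bound uses no complexity-theoretic assumption.
- In Section 5 we give matching upper bounds on the whole Wiener–Hammerstein class for $5\log_2M\le S\le M^{c_0}$. In particular, polynomial rates are attainable with no further knowledge of the blocks, but only with polynomial memory.

## 2. STATEMENT OF THE PROBLEM

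We observe $(u_k,y_k)$, $k=1,\dots,M$, where

$$y_k=\overline y_k+z_k,\qquad \overline y_k=\sum_{i=0}^\infty\gamma_i\,\mu\Big(\sum_{j=0}^\infty\lambda_ju_{k-i-j}\Big),\tag{1}$$

and estimate $\mu(x)$ at a fixed $x\in(-\frac12,\frac12)$.

### 2.1 Assumptions

**(A1)** The input is i.i.d. and uniform on $[-\frac12,\frac12]$.

**(A2)** The unknown filters satisfy $|\lambda_j|,|\gamma_j|\le c_1\lambda^j$ and $\sum_j\lambda_j=\sum_j\gamma_j=1$, where $c_1\ge1$ and $0<\lambda<1$.

**(A3)** The unknown $\mu$ has Lipschitz constant at most $l>0$, and $|\mu(0)|\le1$.

**(A4)** The noise is i.i.d. $N(0,\sigma^2)$, $\sigma>0$, and independent of the input.

**(A5)** The estimate is recursive with $S$ bits of memory, that is,

$$s_k=\Phi_k(s_{k-1},u_k,y_k,\omega)\in\{0,1\}^S,\qquad \widehat\mu=\Psi(s_M,\omega).$$

Here $s_0$ is fixed and $\omega$ is a random seed independent of the data. The measurable maps $\Phi_k,\Psi$ are arbitrary and may depend on $M,S,x,\lambda,c_1,l,\sigma$.

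Let $R(M,S)$ be the infimum of those $\Delta$ for which some such estimate has $P(|\widehat\mu-\mu(x)|>\Delta)\le\frac14$ for every system satisfying (A1)–(A4).

### 2.2 Comments to assumptions

1) Assumptions (A1)–(A4) are a special case of those of Mzyk [2010], so the lower bound applies to his class. By Markov's inequality it also bounds the root mean square error, up to a factor 2.

2) Assumption (A5) covers all one-pass procedures in finite precision, including recursive least squares, prediction error, Kalman-type and stochastic gradient algorithms. Memory has to be counted in bits, because one exact real number can encode the whole record.

3) The letters $c,C$ denote positive constants that depend only on $x,\lambda,c_1,l,\sigma$ and may change between occurrences. Throughout, $M$ is sufficiently large.

### 2.3 The main result

Put

$$b=\ln\frac1\lambda,\quad \Lambda=\sqrt{2b\ln M},\quad \rho_M=e^{-\Lambda},\quad r(M,S)=\min\Big\{\rho_M,\Big(\frac{\rho_M}S\Big)^{1/3}\Big\}.$$

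**Theorem 1.** Under (A1)–(A5) there is $c_0>0$ such that, for $5\log_2M\le S\le M^{c_0}$,

$$Q^{-1}r(M,S)\le R(M,S)\le Q\,r(M,S),\qquad Q=CS^{C/\Lambda}\ln^4M.\tag{2}$$

The left inequality holds for all $1\le S\le M$. For $5\log_2M\le S\le\rho_M^{-2}\ln^{-12}M$,

$$c\rho_M\le R(M,S)\le C\rho_M\ln M.\tag{3}$$

The theorem combines Theorems 5, 7 and 9 below. We always have $Q=r(M,S)^{-o(1)}$, and $Q=O(\ln^4M)$ when $S$ is at most a fixed power of $1/\rho_M$. For $0<\alpha\le\frac13$, a worst-case error $O(M^{-\alpha})$ therefore requires at least $M^{3\alpha-o(1)}$ bits. In particular, the usual one-dimensional rate $M^{-1/3}$ requires memory nearly proportional to the length of the record.

## 3. BACKGROUND OF THE APPROACH

In this section the constants are absolute. Consider $N$ hypotheses $P_a$, with $N$ sufficiently large, and a reference law $P_0$. Under each of them, $X_1,X_2,\dots$ are independent. The density of $X_t$ under $P_a$, relative to $P_0$, is $1+G_t(a)$, where $G_t(a)$ is a function of $X_t$. Unmarked probabilities and expectations refer to $P_0$, and $E_{t-1}$ denotes conditioning on $X_1,\dots,X_{t-1}$.

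Suppose that there are $\varepsilon,\tau\in(0,1]$ and functions $H_t(a)$ of $X_t$ such that:

**(B1)** $|G_t(a)|\le H_t(a)\le\varepsilon$ and $EH_t(a)\le\varepsilon\tau$.

**(B2)** For all real $(c_a)$, both $\sum_ac_aG_t(a)$ and $\sum_ac_aH_t(a)$ have variance at most $\sum_ac_a^2$.

Put $L=\log_2(2N)$. In the two lemmas, $t$ runs over $w\le2N$ consecutive instants. We write $v_t(a)=\vartheta_t(a)G_t(a)$, where $\vartheta_t(a)\in[0,1]$ is any function of $X_1,\dots,X_{t-1}$. For a set $A$ of hypotheses, $\overline v_t$ and $\overline H_t$ denote averages over $a\in A$. Since $EG_t(a)=0$, (B2) gives

$$E_{t-1}\overline v_t=0,\qquad E_{t-1}\overline v_t^{\,2}\le1/|A|,\qquad \operatorname{var}\overline H_t\le1/|A|.\tag{4}$$

The first lemma uses Maurey's sampling argument, familiar from Rudelson and Vershynin [2008].

**Lemma 2.** Let $0<\eta\le\varepsilon$. With probability at least $1-N^{-2}$, every $A$ with $|A|\ge w/\eta^2$ satisfies

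$$\#\{t:\overline v_t>\eta\}\le CL^2\big(\varepsilon/\eta+\varepsilon^2\tau/\eta^2\big).$$

**Proof.** Put $\beta=\max(\eta,\varepsilon\tau)$ and $m=\lceil CL\varepsilon\beta/\eta^2\rceil$ with $C$ large. For an $m$-tuple of hypotheses, let $\chi_t$ indicate that the mean of $v_t$ over the tuple exceeds $\eta/2$ or the mean of $H_t$ over it exceeds $3\beta$.

Since $E_{t-1}e^{\chi_t}\le\exp(2E_{t-1}\chi_t)$, Markov's inequality and a union bound show that, with probability at least $1-N^{-2}$, all $N^m$ tuples satisfy

$$\sum_t\chi_t\le2\sum_tE_{t-1}\chi_t+(m+2)\ln N.\tag{5}$$

On this event, (5) also holds for every $A$ with $\chi_t$ replaced by its average $\pi_t$ over $A^m$.

For fixed data and $a$ uniform on $A$, both $v_t(a)$ and $H_t(a)$ have variance at most $\varepsilon\overline H_t$. This has two consequences.

(i) If $\overline v_t>\eta$, then $\pi_t\ge\frac12$. Indeed, when $\overline H_t>6\beta$, Chebyshev's inequality for $H_t$ gives $1-\pi_t\le4\varepsilon/(6m\beta)$. Otherwise Chebyshev's inequality for $v_t$ gives $1-\pi_t\le24\varepsilon\beta/(m\eta^2)$.

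(ii) If $\overline v_t\le\eta/4$ and $\overline H_t\le2\beta$, Bernstein's inequality gives $\pi_t\le2\exp(-m\eta^2/(70\varepsilon\beta))\le1/w$.

By (4), the condition in (ii) fails with conditional probability at most $17/(\eta^2|A|)\le17/w$. Hence $\sum_tE_{t-1}\pi_t\le18$. By (i) and (5), the required count is at most $72+2(m+2)\ln N$. ■

From now on suppose that, with a sufficiently large absolute constant $C_0$,

$$L\le S\le N,\qquad C_0L^4(\varepsilon+S\varepsilon^2\tau)\le1,\tag{6}$$

and put $K=24SL$.

**Lemma 3.** Fix at most $2^S$ sets $A$, each with $|A|\ge K^2w$. With probability at least $1-2/N$, all of them satisfy $\sum_t\overline v_t\le1/(4L)$.

**Proof.** For every real $y$ we have $\exp(y\mathbf 1\{y\le1\})\le1+y+y^2$. Thus (4) gives

$$E\exp\Big(K\sum_t\overline v_t\mathbf 1\{\overline v_t\le1/K\}\Big)\le(1+1/w)^w\le e.$$

With probability at least $1-1/N$, the terms not exceeding $1/K$ therefore sum, for each of our sets, to at most $(1+S\ln2+\ln N)/K\le1/(8L)$.

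Next apply Lemma 2 at the $O(L)$ levels $\eta=2^j/K\le\varepsilon$, $j\ge0$. With probability at least $1-1/N$, the remaining terms sum to at most

$$\sum_\eta2\eta\,\#\{t:\overline v_t>\eta\}\le CL^2(L\varepsilon+K\varepsilon^2\tau)\le1/(8L),$$

where the last step uses (6). ■

Truncation of likelihoods is standard in memory bounds since Raz [2018]. We choose truncation levels that follow the binary expansion of time, which makes the total loss nearly linear in the number of observations.

**Proposition 4.** Assume (B1), (B2), (6) and $n\le N$. Let $s_0$ be fixed, and let $s_t\in\{0,1\}^S$ be a function of $(t,s_{t-1},X_t)$. Let $d_a$ be the total variation distance between the laws of $s_n$ under $P_a$ and $P_0$. Then

$$\frac1N\sum_ad_a\le\frac1L+\frac{CS^2L^3n}N.$$

**Proof.** By adding idle steps with $G_t=H_t=0$, we may assume that $n\le2N$ is a power of two. Let $B_i=1+j/L$, where $j$ is the number of ones in the binary expansion of $i$. Let $w(i)$ be the largest power of two dividing $i$. Then

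$$1\le B_i\le2,\qquad B_i-B_{i-w(i)}=1/L,\qquad B_n=1+1/L.$$

Define functions of $s_t$ by $\Gamma_0(a)=1$ and

$$\widetilde\Gamma_t(a)=E[\Gamma_{t-1}(a)(1+G_t(a))\mid s_t],\qquad \Gamma_t(a)=\min\{\widetilde\Gamma_t(a),B_t\}.$$

By induction, $P_a(s_t=s)\ge E[\Gamma_t(a)\mathbf 1\{s_t=s\}]$ for every state $s$. Summing over the complement of a set $\mathcal S$ of states gives

$$P_a(s_n\in\mathcal S)\le1-E\Gamma_n(a)+B_nP_0(s_n\in\mathcal S).$$

Since $E\widetilde\Gamma_t(a)=E\Gamma_{t-1}(a)$, it follows that

$$d_a\le\frac1L+\sum_{i=1}^nE\big[\widetilde\Gamma_i(a)-\Gamma_i(a)\big].\tag{7}$$

Fix $i$, write $w=w(i)$, and let $\psi\ge0$ be a function of $s_i$. For $t\le i$, the variable $E[\psi\mid X_1,\dots,X_t]$ depends only on $s_t$. Consequently

$$E[\Gamma_t(a)\psi]\le E[\widetilde\Gamma_t(a)\psi]=E[\Gamma_{t-1}(a)(1+G_t(a))\psi].$$

Put $v_t(a)=\frac12\Gamma_{t-1}(a)G_t(a)$ and iterate $w$ times to obtain

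$$E[\widetilde\Gamma_i(a)\psi]\le B_{i-w}E\psi+2E\Big[\psi\sum_{t=i-w+1}^iv_t(a)\Big].\tag{8}$$

The set $A=\{a:\widetilde\Gamma_i(a)>B_i\}$ is determined by $s_i$, so it belongs to a fixed family of at most $2^S$ sets. Let $\mathcal D$ be the event $|A|\ge K^2w$. In (8), take $\psi=\mathbf 1\{a\in A\}/|A|$ on $\mathcal D$ and $\psi=0$ elsewhere, and sum over $a$. Lemma 3 and the bound $|\overline v_t|\le\varepsilon$ yield

$$\frac{P(\mathcal D)}L\le\frac{P(\mathcal D)}{2L}+\frac{4\varepsilon w}N.$$

Thus $P(\mathcal D)\le w/N$ and $E|A|\le2K^2w$. As $\widetilde\Gamma_i(a)\le4$, the $i$th summand in (7), averaged over $a$, is at most $6K^2w(i)/N$. Finally, $\sum_{i\le n}w(i)\le nL$. ■

## 4. THE LOWER BOUND

**Theorem 5.** Under (A1)–(A5), for $1\le S\le M$,

$$R(M,S)\ge c\,r(M,S)\,S^{-6b/\Lambda}\ln^{-4}M.$$

If $S\le\rho_M^{-2}\ln^{-12}M$, then $R(M,S)\ge c\rho_M$. Both bounds hold already for Wiener systems with nonnegative impulse responses of length $O(\sqrt{\ln M})$.

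The proof occupies Sections 4.1–4.4. Since $R$ is nonincreasing in $S$, we may assume that $S\ge8\log_2M$.

### 4.1 The least favourable systems

Put $N=MS^6$. Let $d$ be the least positive integer with $bd(d-1)/2\ge\ln N$, and let $q=\lceil2\lambda^{-d}/(1-\lambda)\rceil$. Since $\Lambda\le\sqrt{2b\ln N}\le\Lambda+6b\ln S/\Lambda$,

$$d=O(\sqrt{\ln M}),\qquad \rho_M^{-1}\le q\le C\rho_M^{-1}S^{6b/\Lambda}.\tag{9}$$

Consider the integer vectors $a=(a_0,\dots,a_d)$ with

$$0\le a_j\le\lambda^{j-d}\quad(1\le j\le d),\qquad a_0=q-\sum_{j\ge1}a_j.$$

There are at least $\prod_{j=1}^d\lambda^{j-d}\ge N$ of them, and we keep exactly $N$. Each has $a_0>q/2$. The filters $\lambda_j=a_j/q$ and $\gamma=(1,0,0,\dots)$ satisfy (A2).

Let $\|\theta\|$ be the distance from $\theta$ to the nearest integer. Define

$$\tau=\min\Big\{\frac12,\ \frac{(q^2/S)^{1/3}}{\ln^4M}\Big\},\qquad h=\frac{l\tau}q,\qquad \phi(\theta)=h\Big(1-\frac{\|\theta\|}\tau\Big)_+,\tag{10}$$

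$$\mu_\iota(v)=\phi\big(q(v-x)+\iota/2\big),\qquad\iota\in\{0,1\}.$$

Both functions satisfy (A3), with $\mu_0(x)=h$ and $\mu_1(x)=0$. For the system $(a,\iota)$,

$$y_k=\phi(\theta_k(a))+z_k,\qquad\theta_k(a)=\sum_{j=0}^da_ju_{k-j}-qx+\iota/2.$$

We fix $\iota$ until Section 4.4. Note that $h\le l\rho_M$ tends to zero faster than any power of $1/\ln M$.

### 4.2 Splitting the trajectory

Let $p(y|f)$ be the $N(f,\sigma^2)$ density conditioned on $|y|\le\ln M$. We draw $y_k$ from $p(\cdot|\phi(\theta_k(a)))$, which changes the law of the record by $o(1)$ in total variation. For $|y|\le\ln M$, put

$$p_0(y)=\int_0^1p(y|\phi(\theta))\,d\theta,\qquad g(\theta,y)=\frac{p(y|\phi(\theta))}{p_0(y)}-1.$$

Then

$$\int_0^1g(\theta,y)\,d\theta=0,\qquad\int g(\theta,y)p_0(y)\,dy=0.\tag{11}$$

We have $|\partial_f\ln p(y|f)|\le2\sigma^{-2}\ln M$. Hence $p(y|\phi(\theta))/p(y|0)$ equals $1+O(h\ln M)$ when $\|\theta\|<\tau$, and equals 1 otherwise. With $\xi=Ch\ln M$, it follows that

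$$|g|\le\xi\big(\mathbf 1\{\|\theta\|<\tau\}+\tau\big),\qquad|\partial_\theta g|\le\frac\xi\tau\mathbf 1\{\|\theta\|<\tau\}\quad\text{a.e.}\tag{12}$$

Let $\widehat g(\nu,y)$ be the Fourier coefficients in $\theta$. By (11), $\widehat g(0,y)=0$. Splitting at $|\nu|=1/\tau$ and using the Cauchy–Schwarz inequality and Parseval's identity, we get

$$\sum_\nu|\widehat g(\nu,y)|\le C\tau^{-1/2}\|g(\cdot,y)\|_2+C\tau^{1/2}\|\partial_\theta g(\cdot,y)\|_2\le C\xi.\tag{13}$$

Under the reference law $P_0$, let the inputs obey (A1), and let the outputs be i.i.d. with density $p_0$ and independent of the inputs. This law depends on neither $a$ nor $\iota$.

We now create regeneration times, in the manner of Nummelin [1978]. Divide time into blocks of length $d$, completing the last block with data that the estimate ignores. Write $g_k(a)=g(\theta_k(a),y_k)$. Given all inputs, the outputs in a block $B$ have the following density relative to $P_0$:

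$$\prod_{k\in B}(1+g_k(a))=\frac12\cdot1+\frac12\Big(2\prod_{k\in B}(1+g_k(a))-1\Big).$$

The last bracket is a probability density, because $d\xi\to0$. We can therefore generate each block by tossing a fair coin, independent of the inputs. A *blank* block has outputs drawn from $p_0$. An *active* block has outputs drawn from the bracket. We prepend a blank block at times $1-d,\dots,0$, which the estimate also ignores.

A *segment* consists of a blank block and all consecutive active blocks following it. Its outputs depend only on its own inputs. Given the coins, the segments $X_1,\dots,X_n$, $n\le M$, are thus independent.

With probability $1-o(1)$, no segment has more than $2\log_2M$ active blocks. Fix such coins. The set $I$ of active instants in any one segment then has $|I|\le\ln^2M$. The density of that segment relative to $P_0$ is $1+G(a)$, where

$$G(a)=\sum_{\emptyset\ne T\subset I}c_T\prod_{k\in T}g_k(a),\qquad c_T=2^{\#\{\text{blocks meeting }T\}}\le2^{|T|}.\tag{14}$$

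### 4.3 Verification of (B1) and (B2)

By (12) and (14),

$$|G(a)|\le\prod_{k\in I}(1+2|g_k(a)|)-1\le H(a):=4\xi\sum_{k\in I}\big(\mathbf 1\{\|\theta_k(a)\|<\tau\}+\tau\big).$$

Each $\theta_k(a)$ is uniform modulo 1, so (B1) holds with $\varepsilon=12\xi\ln^2M$.

Distinct vectors $a,a'$ have the same nonzero sum and are therefore linearly independent. For fixed $k$, the phases $\theta_k(a)$ modulo 1 are consequently pairwise independent. By the triangle inequality over $k$, the standard deviation of $\sum_ac_aH(a)$ is at most $4\xi|I|(\sum_ac_a^2)^{1/2}$. This proves (B2) for $H$.

For $G$, the second identity in (11) removes all products of terms with different sets $T$, and so

$$E[G(a)G(a')]=\sum_{T\ne\emptyset}c_T^2\,E\prod_{k\in T}g_k(a)g_k(a').$$

Fix $T$ and the outputs, and expand every factor in its Fourier series. The terms are indexed by $\nu,\nu'\in(\mathbb Z\setminus\{0\})^T$. Each contains the factor

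$$\exp\Big(2\pi\mathrm i\sum_{k\in T}\big(\nu_k\theta_k(a)+\nu'_k\theta_k(a')\big)\Big).$$

Its mean over the inputs vanishes unless the integer coefficient of every input is zero. In terms of Laurent polynomials in $\zeta$, this condition reads

$$\Big(\sum_k\nu_k\zeta^k\Big)\Big(\sum_ja_j\zeta^{-j}\Big)+\Big(\sum_k\nu'_k\zeta^k\Big)\Big(\sum_ja'_j\zeta^{-j}\Big)=0.$$

Laurent polynomials have no zero divisors, and $\nu'\neq0$. Given $a,\nu,\nu'$, at most one $a'$ therefore satisfies the condition. Summing over $a'$ first and applying (13), we obtain

$$\sum_{a'}|E[G(a)G(a')]|\le\sum_{T\ne\emptyset}(C\xi^2)^{|T|}=(1+C\xi^2)^{|I|}-1\le1.$$

The covariance matrix is symmetric with absolute row sums at most 1, so its norm is at most 1. This proves (B2) for $G$.

### 4.4 Completion of the proof

We have $L\le8\log_2M\le S\le N$. By (10), $L^4\varepsilon\to0$ and

$$L^4S\varepsilon^2\tau\le C\,\frac{S\tau^3}{q^2}\ln^{10}M\le C\ln^{-2}M.$$

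Thus (6) holds. Once the seed and the coins are fixed, the state after a segment is a function of that segment and the preceding state. Proposition 4 applies, and its bound is at most $1/L+C/S=o(1)$.

Averaging over the seed and the coins gives, for both values of $\iota$,

$$\frac1N\sum_aP_{a,\iota}(\widehat\mu>h/2)=P_0(\widehat\mu>h/2)+o(1),$$

uniformly over all estimates. Hence some $a$ satisfies

$$P_{a,0}(\widehat\mu\le h/2)+P_{a,1}(\widehat\mu>h/2)\ge1-o(1).$$

For one of these two systems, the error is at least $h/2$ with probability at least $\frac12-o(1)$. Therefore

$$R(M,S)\ge\frac h2=\frac l2\min\Big\{\frac1{2q},\ \frac1{(qS)^{1/3}\ln^4M}\Big\}.$$

The first assertion follows from (9). If $S\le\rho_M^{-2}\ln^{-12}M$, then $\tau=\frac12$ and $q\le C/\rho_M$, which gives the second. ■

**Remark 6.** The proof uses the input law only through the uniformity of $u_k$ modulo 1. If instead $Ju_k$ is uniform modulo 1 for some $J\ge1$, replace $q$ by $Jq$ inside $\mu_\iota$, and $h$ by $h/J$. For white Gaussian input of fixed variance, take $J=C\sqrt{\ln M}$. The density of $Ju_k$ modulo 1 is then $1+O(M^{-2})$. Dividing the input density by this factor makes $Ju_k$ exactly uniform modulo 1 and changes the law of the record by $o(1)$. Theorem 5 thus holds for Gaussian input too, with a further factor $c/\sqrt{\ln M}$.

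## 5. ESTIMATES ATTAINING THE BOUND

We return to the full class (1). By (A1)–(A3), $|\overline y_k|\le C$.

### 5.1 The kernel-like estimate

The estimate of Mzyk [2010] computes $\delta_k=\lambda\delta_{k-1}+|u_k-x|$, with $\delta_0=0$, and averages those $y_k$ for which $\delta_k\le h$. We change only the bandwidth, taking

$$d=\lfloor\Lambda/b\rfloor-3,\qquad h=2\lambda^d\Big(d+\frac1{1-\lambda}\Big)=O(\Lambda\rho_M).$$

To meet (A5), clip $y_k$ at $\pm\ln M$, and round $y_k$ and the running distance to multiples of $1/M$. The distance, the counter and the sum then fit in $5\log_2M$ bits.

**Theorem 7.** Uniformly under (A1)–(A4), this estimate has error at most $C\rho_M\ln M$ with probability $1-o(1)$.

**Proof.** The accumulated rounding error in $\delta_k$ is $O(1/M)$. Every $k$ with $\delta_k\le h/2$ is thus selected, and every selected $k$ has $\delta_k\le2h$. With probability $1-o(1)$, no output is clipped and no $k<d$ is selected. For a selected $k\ge d$, (A2) and (A3) give

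$$|\overline y_k-\mu(x)|\le lc_1^2\sum_{j\ge0}(j+1)\lambda^j|u_{k-j}-x|\le Cd(\delta_k+\lambda^d)\le C\rho_M\ln M.$$

The event that $|u_{k-j}-x|\le\lambda^{d-j}$ for all $j<d$ implies $\delta_k\le h/2$, and has probability at least $e^{-bd(d+1)/2}$. These events are independent for $k=d,2d,\dots$. Since $\ln M\ge b(d+3)^2/2$, their expected number is at least $\lambda^{-5d/2}/(2d)$. With probability $1-o(1)$, at least $\lambda^{-2d}$ outputs are therefore selected. Given such inputs, the averaged noise has standard deviation at most $\sigma\lambda^d=O(\rho_M)$. ■

### 5.2 The estimate with a buffer

With more memory, we censor the data and store the input windows that survive. The next lemma provides weights for them. Its trace argument appears, for exponential sums under Gaussian measures, in Zou and Wang [2026, Section 3.2].

Let $m\ge2$ and $0<t\le1/m$, and suppose that $\kappa:=2m^3/t\le(m!)^2$. Put $V=U-U'+Z$ with independent terms. Here $U,U'$ are uniform on $[0,1]^m$, and $Z$ is a sum of $m$ independent vectors uniform on $[-t,t]^m$. The coordinates of $V$ are i.i.d., with a density $\varphi\le1$ supported in $[-2,2]$.

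**Lemma 8.** For any $\alpha_1,\dots,\alpha_m\in\mathbb R^m$ there is a function $W$ with $EW(V)^2\le\kappa$ such that every $F(v)=\sum_if_i(\alpha_i\cdot v)$ with Lipschitz $f_i$ satisfies

$$|F(0)-E[W(V)F(V)]|\le2m^2t\,[f],\qquad[f]:=\sum_i\operatorname{Lip}(f_i)\|\alpha_i\|_\infty.$$

**Proof.** By rescaling, assume that $\|\alpha_i\|_\infty=1$. A zero vector contributes a constant, which can be assigned any direction. Put

$$\overline F(v)=EF(v+Z)=\sum_i\overline f_i(\alpha_i\cdot v).$$

Then $|F(0)-\overline F(0)|\le m^2t[f]$. The variable $\alpha_i\cdot Z$ contains $m$ independent summands uniform on $[-t,t]$, so $\|\overline f_i^{(m)}\|_\infty\le\operatorname{Lip}(f_i)t^{1-m}$.

Divide the range of $\alpha_i\cdot U$ into at most $2m/t$ intervals of length $t$. On each, expand $\overline f_i(\alpha_i\cdot U-\alpha_i\cdot U')$ in the variable $\alpha_i\cdot U$ about the left endpoint, up to degree $m-1$. Summing over $i$ gives a kernel $\mathcal K(U,U')$ that is a sum of at most $\kappa$ products of a function of $U$ and a function of $U'$. Everywhere,

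$$|\mathcal K(U,U')-\overline F(U-U')|\le t[f]/m!.$$

The associated integral operator has rank at most $\kappa$ and trace $E\mathcal K(U,U)$. The modulus of its trace is at most $\sqrt\kappa$ times its Hilbert–Schmidt norm. Since $\|\overline F(U-U')\|_2\le\|F(V)\|_2$ by Jensen's inequality,

$$|F(0)|\le\sqrt\kappa\|F(V)\|_2+\Big(m^2+\frac{1+\sqrt\kappa}{m!}\Big)t[f]\le\sqrt\kappa\|F(V)\|_2+2m^2t[f].$$

Consider the linear functional $(F(V),f)\mapsto F(0)$. By the Hahn–Banach theorem it extends, under the same seminorm bound, to the product of $L^2$ of the law of $V$ and the space of tuples $f$. The Riesz representative of its first component is the required $W$. ■

**Theorem 9.** Under (A1)–(A5) there is $c_0>0$ such that, for $\rho_M^{-2}\le S\le M^{c_0}$,

$$R(M,S)\le C(\rho_M/S)^{1/3}S^{C/\Lambda}\ln^4M.$$

**Proof.** *Step 1: parameters.* Put $D=\lceil\ln S/b\rceil$, $m=2D$ and $r_0=(\frac12-|x|)/2$. Choose a constant $C_1\ge1$ such that $r_0^m\ge4mS^{1-C_1}$ for all large $S$, and set $c_0=1/(2C_1)$. Let $d$ be the largest integer with

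$$bd(d+1)/2\le\ln M-C_1\ln S.$$

Then $\rho:=\lambda^d$ satisfies $\rho_M\le\rho\le C\rho_MS^{2bC_1/\Lambda}$. Put $h=(\rho/S)^{1/3}\le\rho$ and $t=h/(m\rho)$. The conditions of Lemma 8 hold for large $M$, and

$$\kappa=2m^4\rho/h,\qquad\sqrt{\kappa/S}=\sqrt2\,m^2h.\tag{15}$$

*Step 2: censoring.* Cut the record into disjoint windows of length $m$. For the window ending at $k$, put

$$v_j=(u_{k-j}-x)/\beta_j,\qquad\beta_j=r_0\min\{1,\lambda^{d-j}\},\qquad0\le j<m.$$

As each coordinate arrives, accept it with probability $\varphi(v_j)$. Keep the window if all its coordinates are accepted. The kept vectors $v$ are independent copies of $V$, independent of the noise. A window is kept with probability $\prod_j\beta_j\ge r_0^me^{-bd(d+1)/2}$, so the expected number kept is at least $2S$.

Store $v$ and $y_k$ for the first $\lfloor S/(Cm^2)\rfloor$ kept windows, rounded to multiples of $1/S$, with $y_k$ clipped at $\pm S$. Together with the current window, this fits in $S$ bits. With probability $1-o(1)$, the buffer is filled and no clipping occurs. For the analysis, continue the record indefinitely so that the required windows always exist.

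*Step 3: weights.* Let $\mathcal A$ be the set of $a\in(S^{-1}\mathbb Z)^D$ with $|a_j|\le c_1\lambda^j$ for $0\le j<D$. Then $\ln|\mathcal A|\le Cm^2$. Define $\alpha_i(a)$, $0\le i<D$, by

$$\alpha_i(a)\cdot v=\sum_{j<D}a_j\beta_{i+j}v_{i+j}.$$

Let $a^*\in\mathcal A$ be obtained by rounding the true $\lambda_j$ towards zero, and put

$$F(v)=\sum_{i<D}\gamma_i\,\mu\big(x+\alpha_i(a^*)\cdot v\big).$$

Since $\lambda^D\le1/S$, we have $F(0)=\mu(x)+O(1/S)$, and each stored output equals $F(v)+z_k+O(m/S)$. Also $\|\alpha_i(a^*)\|_\infty\le c_1\rho\lambda^{-i}$, so $[f]\le Cm\rho$.

For each pair $a,a'\in\mathcal A$, apply Lemma 8 to the $m$ vectors $\alpha_i(a),\alpha_i(a')$. Let $W_{a,a'}$ be the conditional expectation of the resulting weight given the rounded $V$. This does not increase its second moment. It changes $E[WF]$ by $O(\sqrt\kappa/S)$, because $F$ is $C$-Lipschitz in the maximum norm. Hence, whenever $a^*\in\{a,a'\}$,

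$$|E[W_{a,a'}F(V)]-\mu(x)|\le Cm^2h.\tag{16}$$

*Step 4: aggregation.* Split the buffer into an odd number $J$ of groups, with $J$ of order $m^2$ and each group of size at least $cS/m^4$. Let $T_{a,a'}$ be the median of the group means of $W_{a,a'}\,y$.

Fix a pair containing $a^*$, and write $W=W_{a,a'}$. By the Chebyshev and Markov inequalities and (15), each group independently has probability at least $\frac34$ of satisfying both of the following:

- the mean of $W\cdot(F+z)$ is within $Cm^4h$ of $E[WF]$;
- the mean of $|W|$ is at most $8\sqrt\kappa$.

The second condition bounds the effect of the $O(m/S)$ output errors by $Cm^3h$. By (16) and Hoeffding's inequality, $|T_{a,a'}-\mu(x)|\le Cm^4h$ except with probability $e^{-J/8}$. If $J/m^2$ is large enough, this bound holds for all pairs containing $a^*$ with probability $1-o(1)$.

Following the pairwise aggregation idea of Juditsky and Nemirovski [2020], put

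$$\widehat\mu=\min_{a\in\mathcal A}\max_{a'\in\mathcal A}T_{a,a'}.$$

Then $\min_aT_{a,a^*}\le\widehat\mu\le\max_{a'}T_{a^*,a'}$, so $|\widehat\mu-\mu(x)|\le Cm^4h$. The bound on $\rho$ from Step 1 completes the proof. ■

## 6. CONCLUSIONS

For uniform input, Gaussian noise and a Lipschitz characteristic, the slow convergence of the kernel-like estimate is forced by its small memory. Enlarging the memory from $5\log_2M$ to $\rho_M^{-2}$ bits improves the worst-case error by logarithmic factors at most. From there up to $M^{c_0}$ bits, the error falls essentially as $S^{-1/3}$, and storing censored windows is nearly optimal.

The bounds are minimax, and the least favourable systems depend on $M$ and $S$. A factor $\ln M$ remains in (3), and the lower bound is not matched here for $S>M^{c_0}$. The estimate with a buffer uses the input law, and its final computation is not claimed to be efficient. The construction relies on non-invertible characteristics, so it leaves the monotone case open.
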